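# Minimax Accuracy of Discrete-time Bearing-only Circumnavigation of a Speed-Bounded Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a planar single-integrator agent can use sampled bearings to circle, at radius $d^*$, a target that moves arbitrarily within a known speed bound $\nu$. Accuracy is the worst-case asymptotic radial error at the sampling instants, minimized over all deterministic causal controllers. For noise-free bearings and a limit $V$ on the agent's tangential speed, we solve the problem exactly. An explicit criterion decides, for every sampling interval $T$, which annuli can be maintained, and an interval-based controller converges to each of them exponentially fast. For fixed $\nu<V$, the optimal error is $(\nu/V)d^*+\nu T+O(T^2)$. If $V$ limits the total speed instead, the first term is unchanged. The term of order $T$ is unchanged for $\nu<V/2$, but strictly larger for $V/2<\nu<V$. With bounded bearing noise and unknown non-uniform sampling, we find the optimal error to first order when the speed ratio, the noise and the step length are small.

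## I. INTRODUCTION

In *Bearing-only Target Localization and Circumnavigation* (*BoTLC*), an agent must orbit a target at a prescribed distance that it cannot measure. Its motion regulates that distance and also supplies the only information about it, so the task is a dual control problem [1].

The standard architecture [2] combines a projection estimator, radial feedback and a constant tangential speed. For a slowly moving target, its errors converge to a neighborhood of zero. Later designs remove the error for a constant-velocity target [3], reduce the bias caused by noise [4], or learn an estimator for fast targets [5]. Scalar estimators exploit the fact that the target lies on the measured ray [6], [7].

Cameras deliver bearings at discrete times, which adds a further error. For a stationary target, Sui and Deghat [8] cancel this sampling-induced bias by integral compensation, and they review the earlier discrete-time results. They leave moving targets, measurement noise and non-uniform sampling for future work.

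However, a guarantee for one design does not show how much of its error is avoidable. Pursuit games with bearing sensors [9], [10] give related impossibility results, but concern capture or escape between equally fast players. General minimax control reduces to dynamic programming over the states consistent with the data [11], and explicit results are confined to special systems, such as those in [12], [13]. To our knowledge, the best achievable BoTLC accuracy against a moving target has not been determined, even to leading order.

This paper determines it for a planar single-integrator agent that knows a bound $\nu$ on the target's speed. The main contributions are as follows.

- For noise-free bearings and a tangential speed limit $V$, we give a necessary and sufficient condition for maintaining any given annulus, at any sampling interval (*Theorem 4.1*). This yields the exact minimax error whenever it is smaller than the radius. The optimal controller stores two numbers, and the lower bound covers every deterministic causal controller.

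- Under a total speed limit $V$, we show that every slower target can be circled at sufficiently small $T$, with optimal error $(\nu/V)d^*+O(T)$ (*Theorem 4.2*). The speed ratio $1/2$ is a threshold. Below it, sharing speed between radial and tangential motion costs nothing to first order in $T$. Above it, the cost is strictly positive.

- We treat target motion, bounded noise and unknown non-uniform sampling together. When all three effects are small, we identify the optimal error up to a second-order remainder and attain it by triangulating two bearings (*Theorem 4.3*).

## II. PRELIMINARIES

### A. Background and Notation

The positions $y_k,x_k\in\mathbb R^2$ of the agent and the target at time $kT$ satisfy
$$y_{k+1}=y_k+Tu_k,\qquad \|x_{k+1}-x_k\|\le\rho:=\nu T,\tag{1}$$
where $\nu>0$. Every such target path with $x_0\ne y_0$ is *admissible*. The agent knows $y_k$ and measures $\varphi_k=(x_k-y_k)/d_k$, where $d_k=\|x_k-y_k\|$. If $d_k=0$, the measurement is an arbitrary unit vector. The tracking error is $\delta_k=d_k-d^*$.

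Let $\bar\varphi_k$ be $\varphi_k$ rotated clockwise by $\pi/2$, and split the agent's step into radial and tangential parts:
$$Tu_k=v_k\varphi_k+w_k\bar\varphi_k .$$
Let $\theta_k\in(-\pi,\pi]$ be the counterclockwise angle from $\varphi_k$ to $\varphi_{k+1}$. In the frame with origin $y_{k+1}$ and axes $(\varphi_k,-\bar\varphi_k)$, the constraint on the target reads
$$\big\|d_{k+1}(\cos\theta_k,\sin\theta_k)-(d_k-v_k,\,w_k)\big\|\le\rho.\tag{2}$$
The agent *circles* the target if $\liminf_k k^{-1}\sum_{j<k}\theta_j>0$.

For a speed limit $V$, put $\tau=VT$ and $\lambda=\nu/V$. We write $z_+=\max\{z,0\}$ and $\mathcal A[a,b]=\{P\in\mathbb R^2:a\le\|P\|\le b\}$.

### B. Problem Statements

A *controller* is any deterministic rule that selects $u_k$ from the data available at time $k$. The *minimax error* of a class of controllers is
$$\inf_{\text{controllers}}\ \sup_{\text{admissible targets}}\ \limsup_{k\to\infty}|\delta_k|.\tag{3}$$
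The infimum includes controllers that do not circle the target. All the controllers proposed below do circle it.

**Problem 2.1 (Tangential Speed Limit).** Find the minimax error $E_{\rm t}$ under $|w_k|\le\tau$. This class contains the controller of [8], whose tangential gain is $k_\omega=V$.

**Problem 2.2 (Total Speed Limit).** Find the minimax error $E_{\rm s}$ under $\|u_k\|\le V$. Clearly $E_{\rm s}\ge E_{\rm t}$.

**Problem 2.3 (Noise and Non-uniform Sampling).** Let the sampling times $0=t_0<t_1<\cdots$ tend to infinity, with $t_{k+1}-t_k\le T$. The input, with $\|u_k\|\le V$, is held on $[t_k,t_{k+1})$, and the target path is $\nu$-Lipschitz. The sensor returns a unit vector $\psi_k$ within an angle $\epsilon>0$ of $\varphi_k$. Find the minimax error when the supremum also ranges over the noise.

### C. Motivation: Shortcomings of Existing Methods

Integral action removes only errors that show up in the measurements. The next observation is a form of the classical scale ambiguity of bearings [14], and uses the geometry of motion camouflage [15].

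**Proposition 2.1.** Suppose that a controller gives $d_k\to d^*$ and $\|u_k\|\to U>0$ for a stationary target $x$. For every $\chi\in(0,\nu/U)$, some admissible target produces the same bearings and has $\delta_k\to\chi d^*$.

*Proof.* Let $y_k$ be the response to $x$, and put $x_k=x+\chi_k(x-y_k)$, where $\chi_k$ increases from $0$ to $\chi$. The bearings are unchanged, and the range is multiplied by $1+\chi_k$. Moreover,
$$\|x_{k+1}-x_k\|\le\chi T\|u_k\|+(\chi_{k+1}-\chi_k)\|x-y_k\|.$$
This is at most $\rho$ if the increase starts late enough and is slow enough. ∎

**Remark 2.1.** The proposition applies to the controller of [8] under the hypotheses of its convergence theorem. The compensator's input then tends to zero although the tracking error does not. The resulting lower bound is not sharp in general, as Section V shows.

## III. PROPOSED ALGORITHMS

### A. Tangential Speed Limit

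Following the set-membership principle [11], we propagate all ranges consistent with the data. Starting from $I_0=[0,\infty)$, define
$$I_{k+1}=\Big\{r\ge0:\ \operatorname{dist}\big(r(\cos\theta_k,\sin\theta_k),\ (I_k-v_k)\times\{w_k\}\big)\le\rho\Big\}.\tag{4}$$
By convexity and (2), $I_k$ is an interval $[l_k,h_k]$ containing $d_k$. Its endpoints are found by intersecting a ray with two lines and two circles. If $w_k>\rho$, then $\sin\theta_k>0$ and
$$w_k-\rho\le l_{k+1}\sin\theta_k\le h_{k+1}\sin\theta_k\le w_k+\rho.\tag{5}$$

For $q\ge0$ and $w>\rho$, define the *chord function*
$$L(q,w)=\max_{0\le\phi\le\pi}\ \frac{\rho(1+\cos\phi)}{w+\rho\cos\phi}\,\|P_\phi\|,\qquad P_\phi=(q+\rho\sin\phi,\ w+\rho\cos\phi).\tag{6}$$
Given $0<a\le b$, put $A=a+\rho$ and $B=b-\rho$. For $0\le w\le B$, let
$$q(w)=\sqrt{B^2-w^2},\qquad p(w)=\begin{cases}\sqrt{A^2-w^2},&w<A,\\-q(w),&w\ge A.\end{cases}$$
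We call $[a,b]$ *feasible* if $A\le B$ and
$$L\big(q(w),w\big)\le q(w)-p(w)\quad\text{for some } w\in(\rho,\min\{\tau,B\}].\tag{7}$$
For such a $w$, the proposed controller is
$$w_k\equiv w,\qquad v_0=0,\qquad v_k=l_k-p(w)\quad(k\ge1).\tag{8}$$

**Remark 3.1.** After the agent's step and before the target's step, the possible target positions form a segment. It must lie in $\mathcal A[A,B]$, where a length $q(w)-p(w)$ is available. Condition (7) says that the next segment is never longer than this. Steering by a lower estimate of the range also underlies the safety result of [6] for stationary targets.

### B. Total Speed Limit

Let $\lambda<1$, and measure lengths in units of $\tau$. Then $\rho=\lambda$ and $v_k^2+w_k^2\le1$. Put $D=d^*/\tau$ and $D_\pm=(1\pm\lambda)D$. Both laws below use (4) and $w_k=\sqrt{1-v_k^2}$. A step with $v_k=0$ is called a *probe*.

*Block law.* Let $\eta=(1-\lambda)/8$ and $n=\lceil\eta^{-2}\rceil$. After an initial probe, repeat blocks of $n$ regulating steps followed by one probe. A block starting at time $k_0$ is *inward* if $h_{k_0}>D_+$, and *outward* otherwise. Put $(\sigma,r_k)=(1,h_k)$ in an inward block and $(\sigma,r_k)=(-1,l_k)$ in an outward block. The regulating steps are
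$$v_k=\sigma(\xi_k+\eta),\qquad \xi_{k_0}=0,\qquad \xi_{k+1}=\big(\sigma(r_{k+1}-r_k+v_k)\big)_+ .\tag{9}$$
Thus the agent cancels the latest drift of one endpoint and adds a small bias.

*Window law, for $\lambda<1/2$.* Let $\bar M=4(n+1)$, and run the block law until $I_k\subset[D_--\bar M,D_++\bar M]$. At that time set $M_k=\bar M$. From then on, let $v_k$ be the number of least modulus such that
$$I_k-v_k\subset[D_--M_k,\ D_++M_k],\qquad M_{k+1}=\max\{M_k-1/D,\ K_3/D\}.\tag{10}$$
The constant $K_3$ depends only on $\lambda$ and is fixed in the proof of *Theorem 4.2*.

### C. Noise and Non-uniform Sampling

Let $s=\lambda+\epsilon+VT/d^*$, and define
$$\Gamma(\alpha)=\frac{\lambda\alpha+\epsilon(1+|\cos\alpha|)}{\sin\alpha},\qquad \Psi=\min_{0<\alpha\le\pi/2}\Gamma(\alpha)=\Gamma(\alpha^*).\tag{11}$$
The agent first retreats with $u_k=-V\psi_k$ until it has traveled a distance of at least $d^*$. It then restarts its record.

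Let $\beta_k$ be the unwrapped angle of $\psi_k$, and let $\bar\psi_k$ be $\psi_k$ rotated clockwise by $\pi/2$. Take the latest $j<k$ with $\beta_k-\beta_j\ge\alpha^*$, and set
$$\hat d_k=\frac{\bar\psi_j^\top(y_k-y_j)}{\sin(\beta_k-\beta_j)},\qquad u_k=V\Big(9s\,\sigma_k\psi_k+\sqrt{1-81s^2}\,\bar\psi_k\Big).\tag{12}$$
Here $\sigma_k=1$ if $j$ exists and $\hat d_k>d^*$, and $\sigma_k=-1$ otherwise. This law uses the bounds $\nu$, $\epsilon$ and $T$, but not the sampling times.

## IV. STABILITY AND OPTIMALITY ANALYSIS

### A. Tangential Speed Limit

We first show that the chord function bounds the growth of uncertainty from both sides.

**Lemma 4.1.** Let $w>\rho$ and $\gamma=2\rho/(w+\rho)<1$. Then $L$ is nonincreasing in $w$, and is nondecreasing and $\gamma$-Lipschitz in $q$. Every ray from the origin meets the closed $\rho$-neighborhood of $[-q,q]\times\{w\}$ in a set of length at most $L(q,w)$.

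*Proof.* The fraction in (6) increases with $\cos\phi$, so it is at most $\gamma$. This gives the claims about $q$. Monotonicity in $w$ holds because $\|P_\phi\|/(w+\rho\cos\phi)$ is nonincreasing in $w$.

The farthest point $(X,Y)$ of a nonempty intersection satisfies $Y=w+\rho\cos\phi$ and $|X|\le q+\rho\sin\phi$ for some $\phi\in[0,\pi]$. The nearest point has height at least $w-\rho$. The length is therefore at most $\|(X,Y)\|(Y-w+\rho)/Y\le L(q,w)$. ∎

A *placement* is a segment $\Sigma=[p,q]\times\{w\}$ with $|p|\le q$ and $w\ge0$. Every horizontal segment becomes a placement after reflections in the axes. Let $\Sigma^\rho$ be its open $\rho$-neighborhood. Let $\Lambda(\Sigma)$ be the supremum of the lengths of closed segments that lie both in $\Sigma^\rho$ and on a ray from the origin. Such a segment stays in $\Sigma^\rho$ under small changes of $(p,q,w)$, so $\Lambda$ is lower semicontinuous.

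**Lemma 4.2.** Suppose that all points of a placement have norm greater than $\rho$, and that $\Lambda(\Sigma)\le q-p$. Then $w>\rho$ and $L(q,w)\le q-p$.

*Proof.* A ray through any point of $\Sigma$ gives $\Lambda\ge2\rho$. Hence $p<q$ and $q>0$.

If $w\le\rho$, then $(0,w)\notin\Sigma$, so $p>0$. A ray of small positive slope then lies in the open convex set $\Sigma^\rho$ at both abscissae $p$ and $q$. This gives $\Lambda>q-p$, a contradiction. Thus $w>\rho$.

Both factors in (6) decrease for $\phi\ge\arctan(q/w)$. A maximizer therefore has $\phi\le\arctan(q/w)$, so the ray through $P=P_\phi$ has slope at least $w/q$. Let $P'=(p',w-\rho)$ be the point of this ray at height $w-\rho$. Then $\|P-P'\|=L(q,w)$.

Suppose that $p'<p$. The point of the ray at abscissa $p$ has height strictly between $w-\rho$ and $w+\rho$, so it lies in $\Sigma^\rho$. By convexity, so does the segment joining it to $P$, except possibly for $P$ itself. This segment has length at least $q-p$, and it can be prolonged toward the origin. Again $\Lambda>q-p$, a contradiction.

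Hence $p\le p'$. Both $P'$ and $P$ now lie in the closure of $\Sigma^\rho$, and the segment between them crosses $\Sigma$. Its relative interior therefore lies in $\Sigma^\rho$, and $L(q,w)\le\Lambda(\Sigma)\le q-p$. ∎

The lower bounds for *Problems 2.1* and *2.2* share one construction. Fix a controller and a target path up to some time. Call a compact interval $J_k\subset(0,\infty)$ *hidden* if, for one common bearing history, each $r\in J_k$ is the range $d_k$ of an admissible continuation of that path. The current range, as a singleton, is hidden.

The controller takes the same step $(v_k,w_k)$ for all these continuations. Put $\Sigma_k=(J_k-v_k)\times\{w_k\}$. Equation (2) gives two rules.

- **(H1)** Suppose that a closed segment of a ray from the origin avoids the origin and has both endpoints within distance $\rho$ of $\Sigma_k$. By convexity, its ranges form a hidden interval $J_{k+1}$.
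- **(H2)** If $a>0$ and $\Sigma_k\not\subset\mathcal A[a+\rho,b-\rho]$, then some continuation has $d_{k+1}\in(0,\infty)\setminus[a,b]$. It is obtained by moving an offending point radially.

After using (H2), we fix that continuation and restart from a singleton. Repetition produces a single infinite admissible path.

**Theorem 4.1.** Consider *Problem 2.1* with any $\nu,T>0$ and $V\in(0,\infty]$, and let $0<a\le b$.

1. If $[a,b]$ is feasible, then (4) and (8) circle every admissible target, and
$$a\le d_k\le b+C\gamma^k\quad(k\ge2),\qquad \gamma=\frac{2\rho}{w+\rho},$$
where $C$ depends on the initial condition.
2. If $[a,b]$ is not feasible, there are $\eta>0$ and $N$ with the following property. For every controller, some admissible target has $d_k\notin[a-\eta,b+\eta]$ at least once in every $N$ consecutive samples.
3. For $0\le E<d^*$, we have $E_{\rm t}\le E$ if and only if $[d^*-E,d^*+E]$ is feasible. In particular, suppose that $\nu<V$ and that
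$$q_e-p_e=L(q_e,\tau),\qquad q_e=\sqrt{(d^*+e)^2-\tau^2},\quad p_e=\sqrt{(d^*-e)^2-\tau^2},\tag{13}$$
has a root $e\in(0,d^*-\tau)$. This root is unique, and
$$E_{\rm t}=\nu T+e.$$

*Proof.* The three parts prove the three claims in order.

**Part I.** Write $p=p(w)$ and $q=q(w)$. By (5), $I_k$ is bounded for $k\ge1$. Under (8), $I_k-v_k=[p,\,p+h_k-l_k]$. Put $z_k=(p+h_k-l_k-q)_+$. Then
$$(I_k-v_k)\times\{w\}\subset[p,\,q+z_k]\times\{w\}\subset\mathcal A[A,B+z_k],$$
so (2) gives $a\le d_{k+1}\le b+z_k$. Since $|p|\le q$, *Lemma 4.1* and (7) give
$$h_{k+1}-l_{k+1}\le L(q+z_k,w)\le q-p+\gamma z_k .$$
Hence $z_{k+1}\le\gamma z_k$. Finally, $\sin\theta_k\ge(w-\rho)/d_{k+1}$ is bounded away from zero, so the agent circles the target.

**Part II.** Let $\mathcal P_\eta$ be the compact set of placements with $w\le\tau$ that lie in $\mathcal A[A-\eta,B+\eta]$.

We first show that $\Lambda>q-p$ on $\mathcal P_0$. Otherwise, *Lemma 4.2* gives a placement in $\mathcal P_0$ with $w>\rho$ and $q-L(q,w)\ge p$. Membership in $\mathcal P_0$ forces $A\le B$, $w\le B$, $q\le q(w)$ and $p\ge p(w)$. Since $q-L(q,w)$ increases with $q$, condition (7) follows. This contradicts infeasibility.

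There is consequently an $\eta\in(0,a)$ such that
$$\Lambda>q-p+\eta\quad\text{on }\mathcal P_\eta .$$
Indeed, counterexamples with $\eta\to0$ would have a limit point in $\mathcal P_0$. By lower semicontinuity, $\Lambda\le q-p$ would hold there.

As long as $\Sigma_k\subset\mathcal A[A-\eta,B+\eta]$, rule (H1) therefore gives a hidden interval $J_{k+1}$ that is longer than $J_k$ by at least $\eta$. No segment in this annulus is longer than $2(b+\eta)$. The inclusion must thus fail within a number of steps that is bounded independently of the controller. Applying (H2) and restarting proves the claim.

**Part III.** The equivalence follows from Parts I and II.

Suppose that $\rho<\tau<A\le B$. On $(\rho,\tau]$, the function $L(q(w),w)$ is nonincreasing, while
$$q(w)-p(w)=\frac{B^2-A^2}{q(w)+p(w)}$$
is nondecreasing. It therefore suffices to test (7) at $w=\tau$.

Values $E<\rho$ give $A>B$ and are infeasible. For $E=\rho+e$ with $0\le e<d^*-\tau$, we have $E<d^*$, $A=d^*-e$ and $B=d^*+e$. Feasibility then means
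$$G(e):=q_e-L(q_e,\tau)-p_e\ge0 .$$
By *Lemma 4.1*, $G$ is strictly increasing, which completes the proof. ∎

**Corollary 4.1.** If $\nu\ge V$, no annulus is feasible. For fixed $\nu<V$ and $d^*$,
$$E_{\rm t}=\frac{\nu}{V}d^*+\nu T+O(T^2),\qquad T\to0.\tag{14}$$

*Proof.* If $\nu\ge V$, the range of $w$ in (7) is empty. Otherwise, put $\gamma=2\lambda/(1+\lambda)$, $\kappa=(1-\lambda)/(1+\lambda)$ and $t=\tan(\phi/2)$. At $w=\tau$, the fraction in (6) equals $\gamma/(1+\kappa t^2)$, and
$$\|P_\phi\|\le q+2\rho t+\frac{2\tau^2}{q}\le q(1+\kappa t^2)+\frac{\rho^2/\kappa+2\tau^2}{q}.$$
The choice $\phi=0$ gives $L\ge\gamma q$. Hence $L(q_e,\tau)=\gamma q_e+O(T^2)$, and
$$G(e)=\frac{2}{1+\lambda}(e-\lambda d^*)+O(T^2)$$
uniformly for $e$ near $\lambda d^*$. Thus (13) has a root $e=\lambda d^*+O(T^2)$. ∎

**Remark 4.1.** Bounded radial speed suffices when $w<A$, which includes the case (13). Saturate $v_k$ in (8) at $\pm R$, for any $R>\rho+B-q(w)$. Then
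$$l_{k+1}-v_{k+1}\ge\min\{p,\ l_k-v_k+R-\rho\},$$
so eventually $l_k-v_k\ge p$. From then on, put $z_k=(h_k-v_k-q)_+$. If $v_{k+1}$ is unsaturated, then $z_{k+1}\le\gamma z_k$ as before. Otherwise $v_{k+1}=R$, and $z_{k+1}\le(z_k+\rho+B-q-R)_+$. Hence $z_k\to0$, and the asymptotic error is unchanged.

**Remark 4.2.** The leading term of (14) can be attained without knowing $\nu$ or $T$. Read $w_{k-1}$ from the agent's positions, and use
$$\hat d_k=w_{k-1}/\sin\theta_{k-1},\qquad u_k=2V\operatorname{sgn}(\hat d_k-d^*)\varphi_k+V\bar\varphi_k,\qquad u_0=V\bar\varphi_0.$$
Suppose that $\nu<V$ and $2\tau\le d^*$. By (2), $|d_k-\hat d_k|\le\lambda\hat d_k$. Thus $d_k$ falls by at least $\tau-\rho$ when $\delta_k>\lambda d^*$, and rises by at least that much when $\delta_k<-\lambda d^*$. No step changes it by more than $4\tau$, so $\limsup|\delta_k|\le\lambda d^*+4VT$.

### B. Total Speed Limit

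Under a total speed limit, a radial correction shortens the tangential step. This weakens the next measurement and may force another correction. The next theorem identifies when this loop is contractive.

**Theorem 4.2.** Consider *Problem 2.2* with $V$, $d^*$ and $\lambda=\nu/V\in(0,1)$ fixed, and let $T\to0$.

1. $E_{\rm s}=\lambda d^*+O(T)$. For small $T$, the block law attains this bound and circles every admissible target.
2. If $\lambda<1/2$, then $E_{\rm s}=\lambda d^*+\nu T+O(T^2)$. For small $T$, the window law attains this bound and circles every admissible target.
3. If $\lambda>1/2$, then $E_{\rm s}\ge\lambda d^*+\big(1+\bar v(\lambda)\big)\nu T-O(T^2)$, where
$$\bar v(\lambda)=\sqrt{(1-\lambda)\min\{1,\ 2-(1-\lambda)/\lambda^2\}}>0 .$$

*Proof.* The lower bounds in the first two claims follow from (14). Parts I and II prove the upper bounds, and Part III proves the third claim. We use the units of Section III-B, with $D$ sufficiently large. The letter $K$ denotes constants depending only on $\lambda$.

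By (4), each $r\in I_{k+1}$ has a representation
$$r(\cos\theta_k,\sin\theta_k)=(r_0-v_k+f,\ w_k+g),\qquad r_0\in I_k,\quad f^2+g^2\le\lambda^2 .\tag{15}$$
It follows that $|r-r_0|\le2$, and that
$$r\ge l_k-v_k-|f|,\qquad r\le h_k-v_k+|f|+4/l_k .\tag{16}$$
The second inequality assumes $l_k\ge4$. In that case the first coordinate in (15) is at least $l_k/2$, while the second has modulus at most $2$.

**Part I.** *Step 1: Range.* Each block follows a probe, so (5) gives $h_{k_0}/l_{k_0}\le D_+/D_-$. An inward block therefore starts with $l_{k_0}>D_-$, and $4/l_k\le\eta$ throughout it.

Let $(f_k,g_k)$ represent the endpoint $r_{k+1}$ in (15). In either type of block, (16) gives inductively
$$\xi_{k+1}\le|f_k|+\eta,\qquad |v_{k+1}|\le\lambda+2\eta<1 .$$
The law is therefore well defined. By (9), $\sigma r_k-\xi_k$ decreases by at least $\eta$ at every regulating step. Including the final probe, $\sigma r_k$ decreases over a block by at least $n\eta-3\ge1$.

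The other endpoint moves outward from the interval by at most $2$ per step. Values at the starts of consecutive blocks thus satisfy
$$h^{\rm next}\le\max\{h-1,\ D_++2n+2\},\qquad l^{\rm next}\ge\min\{l+1,\ D_--2n-2\}.$$
Hence $I_k\subset[D_--\bar M,D_++\bar M]$ for all large $k$, which is the claimed bound.

*Step 2: Rotation.* For $k_0\le k\le k_0+n$, put $\omega_k=\sqrt{1-(\xi_k+\eta)^2}$. This equals $w_k$ at the regulating steps. We have
$$\omega_{k+1}^2-g_k^2\ge1-(|f_k|+2\eta)^2-g_k^2\ge1-\lambda^2-4\eta\ge4\eta .$$
Thus $|g_k|\le\omega_{k+1}-2\eta$, and (15) yields
$$\sin\theta_k\ge\frac{\omega_k-\omega_{k+1}+2\eta}{r_{k+1}} .$$

In a late block, replace $r_{k+1}$ by the monotone sequence $r_{k+1}-\sigma\xi_{k+1}\in[D_-/2,\,2D]$. This changes each term by $O(D^{-2})$. Partial sums of $\omega_k-\omega_{k+1}$ have modulus at most $1$, so summation by parts gives
$$\sum_{k=k_0}^{k_0+n-1}\sin\theta_k\ge\frac{n\eta}{D}-\frac4{D_-}-O(D^{-2})\ge\frac1{2\eta D}-O(D^{-2}).$$
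Here $\cos\theta_k>0$ and $\sin\theta_k=O(1/D)$, so $\theta_k=\sin\theta_k+O(D^{-3})$. The probe contributes a positive angle. Every late block therefore advances the bearing by at least a fixed positive amount.

**Part II.** Put
$$\mu_k=\frac{h_k-l_k}{h_k+l_k},\qquad \Delta_k=(\lambda-\mu_k)_+,\qquad c=\frac{2\lambda^2}{1-\lambda}.$$
The hypothesis $\lambda<1/2$ is equivalent to $c<1$. Set $K_1=8/(1-c)$. We prove by induction that $v_k$ in (10) exists and satisfies
$$|v_k|\le\tfrac12,\qquad v_k^2\le K_1\Delta_k+K_2/D^2,\tag{17}$$
where $K_2\ge1$ is chosen below. This holds when the window law starts, because then $v_k=0$. Drop the index $k$ and use primes for $k+1$. The constants $K$ below do not depend on $K_2$ or $K_3$.

*Step 1: Drift of the endpoints.* Represent $h'$ and $l'$ in (15) by $(f_1,g_1)$ and $(f_2,-g_2)$, and let $f=\max\{|f_1|,|f_2|\}$. Since $h'\sin\theta=w+g_1$ and $l'\sin\theta=w-g_2$,
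$$(1-\mu')(\lambda-g_1)+(1+\mu')(\lambda-g_2)=2(\lambda-\mu'w).$$
Both terms on the left are nonnegative. As $w>\lambda$, the function $\mu\mapsto(\lambda-\mu w)/(1-\mu)$ is decreasing, and it is $2$-Lipschitz on $[0,\lambda]$. Therefore
$$1-\frac{g_i}{\lambda}\le\frac{2(\lambda-\mu'w)}{\lambda(1-\mu')}\le\frac{2(1-w)}{1-\lambda}+\frac{4\Delta'}{\lambda},\qquad i=1,2.$$

The function $F(t)=1-((1-t)_+)^2$ is nondecreasing, concave and $2$-Lipschitz on $[0,\infty)$, with $F(0)=0$. Also $F(1-w)=v^2$ and $f_i^2\le\lambda^2F(1-g_i/\lambda)$. Consequently,
$$f^2\le cv^2+4\Delta' .\tag{18}$$

*Step 2: Size of the next correction.* Let
$$z=\max\{0,\ h'-D_+-M',\ D_--M'-l'\}.$$
If $v'$ exists, then $|v'|=z$. By (10) and (16),
$$z\le f+K/D,\qquad \Delta\le\Delta'+K(|v|+f+1/D)/D .\tag{19}$$
In particular, $z\le1/2$.

Put $Q=K_1\Delta'+K_2/D^2$. Then $1/D\le\sqrt{Q/K_2}$, and (18) gives $f^2\le cv^2+(1-c)Q/2$. Substituting (19) into (17), we obtain
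$$v^2-Q\le2KK_1\sqrt{Q/K_2}\,\big(|v|+\sqrt Q\big),$$
and hence $|v|\le(1+2KK_1/\sqrt{K_2})\sqrt Q$. The resulting upper bound on $z^2/Q$ tends to $(1+c)/2<1$ as $K_2\to\infty$. We may thus fix $K_2$, depending only on $\lambda$, so that
$$v^2\le2Q,\qquad z^2\le Q .$$

*Step 3: Existence of the correction.* By (5), $\mu'\le\lambda/w\le\lambda+v^2$. Considering the cases $\Delta'=0$ and $\Delta'>0$ separately gives
$$\mu'\le\lambda-\Delta'+2K_2/D^2 .$$
Also $z\le\sqrt Q\le D\Delta'+(K_1+K_2)/D$.

Choose $K_3=K_1+3K_2$. If $v'$ did not exist, then $h'-l'>2\lambda D+2M'$. Since $h'\le D_++M'+z$, this would imply $h'+l'<2D+2z$. But then
$$h'-l'=\mu'(h'+l')\le2\mu'D+2z\le2\lambda D+2K_3/D\le2\lambda D+2M',$$
a contradiction. The induction is complete.

Eventually $M_k=K_3/D$, and (16) gives $|\delta_{k+1}|\le\lambda D+\lambda+O(1/D)$. The agent circles the target because $w_k\ge\sqrt3/2>\lambda$.

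**Part III.** Fix $\mu\in(1/2,\lambda)$ and $0<e\le\lambda D+1$. We construct hidden intervals
$$J_k=[(1-\mu_k)m_k,\ (1+\mu_k)m_k],\qquad \mu_k\le\mu,$$
for as long as $\Sigma_k\subset\mathcal A[D-e,D+e]$. We omit the index on $m,v,w$, and assume $w\ge0$ by reflection.

*Step 1: Building up uncertainty.* Let $P=(m-v,w)$. The points $(1\pm\mu_k)P$ differ from the endpoints of $\Sigma_k$ by $\pm\mu_k(-v,w)$, which has norm at most $\mu$. Each can thus be moved a further $\lambda-\mu$. By (H1), we may take
$$m_{k+1}=\|P\|,\qquad \mu_{k+1}=\min\{\mu,\ \mu_k+(\lambda-\mu)/\|P\|\}.$$
Since $0<\|P\|\le2D$, we reach $\mu_k=\mu$ in finitely many steps.

*Step 2: Escaping at constant relative uncertainty.* Suppose that $\mu_k=\mu$ and $v\le\bar v(\mu)$. We claim that some $P$ with $\|P\|\ge m$ has both points $(1\pm\mu)P$ within distance $\mu$ of $\Sigma_k$. For $v\le0$, the point of Step 1 works. For $v>0$, take
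$$P=(m,Y),\qquad Y=\max\Big\{\frac{w-\mu}{1-\mu},\ \frac{w}{1+\mu}\Big\}.$$
The abscissa of $(1-\mu)P$ lies in $J_k-v$, and its height lies in $[w-\mu,w]$. The point $(1+\mu)P$ differs from the far endpoint of $\Sigma_k$ by $(v,g)$, where
$$0\le g=\mu\Big(1-\frac{2(1-w)}{1-\mu}\Big)_+\le\mu(1-t),\qquad t=\frac{v^2}{1-\mu}\le1 .$$
Here we used $2(1-w)\ge v^2$. The definition of $\bar v$ gives $t\le2-(1-\mu)/\mu^2$, and so
$$v^2+g^2\le(1-\mu)t+\mu^2(1-t)^2\le\mu^2 .$$
This proves the claim. Lengthening $P$ by $(\lambda-\mu)/2$ and applying (H1) gives $\mu_{k+1}=\mu$ and $m_{k+1}\ge m+(\lambda-\mu)/2$.

*Step 3: Cost of a larger correction.* The inclusion $\Sigma_k\subset\mathcal A[D-e,D+e]$ implies
$$(1+\mu)m-v\le D+e,\qquad (1-\mu)m-v\ge D-e-K/D .$$
Eliminating $m$ gives $e\ge\mu(D+v)-K/D$.

Now take $e<\mu(D+\bar v(\mu))-K/D$. The inclusion then forces $v\le\bar v(\mu)$, so Step 2 increases $m_k$ by a fixed amount at every step. The inclusion must therefore fail in finite time. Applying (H2) and restarting gives $E_{\rm s}\ge e+\lambda$. Letting $e$ increase to its bound and then $\mu\uparrow\lambda$ proves the third claim. ∎

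### C. Noise and Non-uniform Sampling

**Theorem 4.3.** Consider *Problem 2.3*, with $\Psi$ as in (11). There are absolute constants $s_0,C>0$ such that the following holds for $s=\nu/V+\epsilon+VT/d^*\le s_0$ and every allowed sampling sequence.

1. For every admissible target and noise, the law (12) eventually turns the bearing at a rate bounded away from zero, and
$$\limsup_{t\to\infty}\big|\|x(t)-y(t)\|-d^*\big|\le(\Psi+Cs^2)\,d^* .$$
2. For every controller, even one that knows the sampling times in advance, some admissible target and noise give
$$\limsup_{k\to\infty}|\delta_k|\ge(\Psi-Cs^2)\,d^* .$$

*Proof.* All implied constants are absolute. Note that $\Psi\le\Gamma(\pi/2)\le2s$.

**Part I.** Each retreating step increases the range by at least $\cos\epsilon-\lambda$ times its length. The retreat thus ends with $d\ge d^*/2$.

Assume inductively that $d(t)\ge d^*/2$ from then until $t_k$. On $[t_k,t_{k+1}]$, we have $d\ge d^*/4$, so the true bearing angle $\vartheta(t)$ changes by at most $8VT/d^*$. The relative velocity $\dot y-\dot x$ therefore differs by at most $8sV$ from the input (12) evaluated with the current true bearing. Almost everywhere,
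$$sV\le-\sigma_k\dot d\le17sV,\qquad d\,\dot\vartheta=V(1+O(s)).\tag{20}$$

The increments of $\beta_k$ are $O(s)$. Whenever $j$ exists, $\alpha:=\beta_k-\beta_j$ thus lies in $[\alpha^*,\alpha^*+O(s)]$. The true angle swept since $t_j$ is at most $\alpha+2\epsilon$. By (20), $d(t)=d_k(1+O(s))$ on $[t_j,t_k]$, and
$$\nu(t_k-t_j)\le\lambda(\alpha+2\epsilon)\,d_k\,(1+O(s)).$$

Write $x_k-y_k=r\psi_k+g\bar\psi_k$, where $|g|\le\epsilon d_k$ and $|r-d_k|\le\epsilon^2d_k$. Taking the inner product with $\bar\psi_j$ gives
$$|\hat d_k-r|\sin\alpha\le\nu(t_k-t_j)+\epsilon d_j+\epsilon d_k|\cos\alpha| .$$
Hence $|\hat d_k-r|\le(1+O(s))\Gamma(\alpha)d_k$.

The function $\alpha/\sin\alpha$ is Lipschitz on $(0,2]$. The function $(1+|\cos\alpha|)/\sin\alpha$ decreases up to $\pi/2$ and is Lipschitz on $[\pi/2,2]$. Therefore $\Gamma(\alpha)\le\Psi+O(s^2)$, and
$$|\hat d_k-d_k|\le\Psi'd_k,\qquad \Psi'=\Psi+O(s^2).$$

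In particular, $\sigma_k=1$ requires $d_k>d^*/(1+\Psi')$. One sampling interval changes $d$ by at most $17s^2d^*$, which closes the induction. Since $d$ grows at most linearly, (20) gives $\vartheta\to\infty$, so $j$ exists for all large $k$. From then on, whenever $d_k$ lies outside
$$\big[d^*/(1+\Psi'),\ d^*/(1-\Psi')\big],$$
the range moves in the direction of this interval at rate at least $sV$. Together with (20), this proves the first claim.

**Part II.** *Step 1: An extremal path.* Identify $\mathbb R^2$ with $\mathbb C$, and define
$$Z(\alpha)=\begin{cases}i\epsilon\,\mathrm e^{-i\lambda/\epsilon},&\alpha\le-\lambda/\epsilon,\\(\lambda+\epsilon\alpha+i\epsilon)\,\mathrm e^{i\alpha},&-\lambda/\epsilon\le\alpha\le0,\\\lambda+i(\epsilon+\lambda\alpha),&0\le\alpha\le\alpha^*.\end{cases}$$
This path is $\lambda$-Lipschitz, and $|Z|\le3s$. Write $Z(\alpha)\mathrm e^{-i\alpha}=X(\alpha)+iY(\alpha)$. Then $X$ is $4s$-Lipschitz, and $|Y|\le\epsilon$ for $\alpha\le0$.

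On the last piece, $Y=(\epsilon+\lambda\alpha)\cos\alpha-\lambda\sin\alpha$. This expression decreases from $\epsilon$ on $[0,\pi/2]$, and differentiation gives $\Gamma'=-(Y+\epsilon)/\sin^2\alpha$. Since $\alpha^*$ minimizes $\Gamma$, we have $Y\ge-\epsilon$ on $[0,\alpha^*]$ and $(Y(\alpha^*)+\epsilon)\cos\alpha^*=0$. The identity $X\sin\alpha+Y\cos\alpha=\epsilon+\lambda\alpha$ now yields
$$|Y(\alpha)|\le\epsilon\quad(\alpha\le\alpha^*),\qquad X(\alpha^*)=\Psi .\tag{21}$$

*Step 2: Two indistinguishable targets.* Fix any finite history, ending with the target at $x^0$. Consider the continuation in which the target rests at $x^0$ and the bearings are exact. If it gives $\limsup|\delta_k|\ge\Psi d^*$, we are done.

Otherwise, eventually $\|x^0-y(t)\|\ge(1-3s)d^*$. The bearing angle of $x^0$ then satisfies $|\dot\vartheta|\le V/((1-3s)d^*)$. By reflecting the construction if necessary, assume that $\limsup\vartheta>-\infty$.

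There are a late time $t'$ and a sampling time $t_k\ge t'+d^*/\nu$ such that
$$\vartheta^+-\vartheta(t_k)\le3s,\qquad \vartheta^+:=\max_{[t',t_k]}\vartheta .$$
If the upper limit is infinite, take the first sample after a sufficiently late record value of $\vartheta$. If it is finite, choose $t'$ so that $\vartheta$ never again exceeds it by $s/2$, and take the first sample after a late visit to within $s/2$ of it.

Let $\chi$ increase linearly from $0$ at $t'$ to $1$ at $t_k$. Put $H=(1-6s)d^*$ and
$$z(t)=H\chi(t)\,\mathrm e^{i(\vartheta^+-\alpha^*)}\,Z\big(\vartheta(t)-\vartheta^++\alpha^*\big).$$
Both targets $x^0\pm z(t)$ are admissible, because
$$|\dot z|\le\nu\,\frac{1-6s}{1-3s}+3s\nu\le\nu .$$
By (21), each lies within $H\epsilon$ of the line of sight to $x^0$. Each also lies at least $H$ along that line from the agent. The bearing of $x^0$ is therefore an allowed measurement for both, and the agent follows the same path in both cases.

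At $t_k$, the component of $z$ along the line of sight is at least $H(\Psi-12s^2)$. The transverse component changes either range by at most $H\epsilon^2/2$. The two ranges thus differ by at least $2(\Psi-Cs^2)d^*$, so one target has $|\delta_k|\ge(\Psi-Cs^2)d^*$. Fix that target and its noise up to $t_k$, and repeat Step 2. ∎

**Remark 4.3.** If $\epsilon\ge\lambda$, the optimal baseline is a quarter turn, and $\Psi=\epsilon+\pi\lambda/2$. As $\epsilon/\lambda\to0$, expanding (11) gives $\alpha^*\sim(6\epsilon/\lambda)^{1/3}$ and $\Psi-\lambda\sim\frac12(36\lambda\epsilon^2)^{1/3}$. At every ratio $\epsilon/\lambda$, using the whole bearing history can improve on the two-bearing law only by $O(s^2)d^*$.

## V. NUMERICAL EXAMPLE

We evaluate *Theorem 4.1* for the parameters used in [8], namely $d^*=20$ m, $T=0.5$ s and $V=30$ m/s. Let the target move at up to $\nu=2$ m/s, so that $\tau=15$ m and $\rho=1$ m. Equation (13) gives $e\approx0.892$ m, $p_e\approx11.84$ m and $q_e\approx14.54$ m. Hence
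$$E_{\rm t}\approx1.89\ \text{m}.$$

Of this error, $1$ m would remain even with position measurements, since the target moves during each sampling interval. The other $0.89$ m is the cost of not measuring the range. The optimal controller has convergence factor $\gamma=1/8$, and by *Remark 4.1* a radial speed limit of $15$ m/s preserves its asymptotic accuracy.

*Proposition 2.1*, applied to the controller of [8], gives a lower bound of only $1.22$ m. The first two terms of (14) give $2.33$ m, so the exact formula matters at this sampling rate.

## VI. CONCLUDING REMARKS

The minimax error of sampled bearing-only circumnavigation was determined exactly, whenever it is below the radius, for noise-free bearings and a tangential speed limit. Under a total speed limit, its fast-sampling limit was found for every slower target, and the sampling term was shown to change at the speed ratio $1/2$. With bounded noise and non-uniform sampling, matching bounds were obtained to first order in the small parameters.

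The analysis does not give the exact sampling coefficient under a total speed limit when $\nu\ge V/2$, or the optimal error for large noise. Randomized controllers, which may do better against targets that cannot anticipate the agent, and agents with bounded acceleration also remain to be studied.
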